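# Minimax Domain Generalization with Learned Domain Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Metadata can indicate which training domains resemble an unseen one. Yao et al. (2024) use this idea to reweight domain-specific heads. For $N$ domains with $n$ examples each, they state an excess risk bound whose best value is of order $(nN)^{-1/(r+2)}$, assuming that a correct $r$-dimensional representation of the domains is given. We determine the minimax excess risk when this representation must be learned and the input distribution varies across domains. For Lipschitz losses, $r\ge3$, and heads that are optimal in their own domains, it is

$$
\Big(\frac{\min\{\kappa,d\}}{N}\Big)^{1/r}+\Big(\frac{d}{nN}\Big)^{1/r}+\frac pN+\sqrt{\frac p{nN}},
$$

capped at a constant, with no logarithmic factors. Here $d$ is the dimension of the head class, $p$ is the complexity of the representation class, and $\kappa$ measures the diversity of the domains. The rate is attained by training the heads and the representation together under a consistency constraint. We also treat nonparametric heads, and $r\le2$ up to logarithms.

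## 1 Introduction

A model trained on some regions, hospitals or proteins is often deployed on others. The best predictor may differ between these domains, but metadata such as location or protein structure may tell us which domains behave alike. The method D³G of Yao et al. (2024) keeps one head per training domain. On a new domain, it averages the heads of the related ones. Their Theorem 4.1 bounds the excess risk by

$$
B+\sqrt{\frac{C(\mathcal H)/n}{NB^r}},\tag{1}
$$

where $B$ is a bandwidth and $C(\mathcal H)$ is the complexity of the heads.

This leaves three questions. First, D³G learns its relations, whereas the theorem takes correct relations as given. What does learning them cost? Second, the proof needs each head to be accurate on the inputs of the test domain. What happens when different domains see different inputs? Third, is the trade-off in (1) necessary?

We answer these questions with one estimator, which keeps the test-time averaging of D³G and changes the training step.

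- **A faster, optimal rate.** To reach excess risk $\varepsilon$, bound (1) asks for order $\varepsilon^{-r-2}$ examples in total. For $r\ge3$, order $\varepsilon^{-r}$ is necessary and sufficient.
- **Learned relations.** An unknown representation costs an additional $p/\varepsilon$ domains and $p/\varepsilon^2$ examples. Neither cost is multiplied by $\varepsilon^{-r}$.
- **Arbitrary input shift.** Shift multiplies the $\varepsilon^{-r}$ required domains by $\min\{\kappa,d\}$. It leaves the required number of examples unchanged.

Our lower bound also shows that (1) cannot hold as stated for large $n$, because a term of order $N^{-1/r}$ is unavoidable. We obtain a corrected form of (1) as a corollary.

## 2 Preliminaries

**Domains and excess risk.** A domain $D\in\mathcal D$ consists of metadata $m_D\in\mathcal M$ and a distribution $P_D$ of examples $(x,y)$. The training domains $D_1,\dots,D_N$ and the test domain $T$ are independent draws from an unknown law $\mu$ on $\mathcal D$. From $D_i$ we observe $m_i=m_{D_i}$ and $n_i\ge n$ independent examples $(x_{ij},y_{ij})$. From $T$ we observe only $m_T$.

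As in the analysis of Yao et al., the feature extractor is fixed, and we absorb it into $x$. Heads belong to a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$. The loss $\ell$ is 1-Lipschitz in its first argument. Subtracting $\ell(0,y)$ changes no risk difference, so we may assume $|\ell(u,y)|\le1$ for $|u|\le1$. Write

$$
R_D(h)=\mathbb E_{P_D}\,\ell(h(x),y),\qquad \Delta_D(h)=R_D(h)-\inf_{h'\in\mathcal H}R_D(h').
$$

Each domain has a true head $h_D\in\mathcal H$. The excess risk of a predictor $\hat f_T$ is

$$
\mathcal E=\mathbb E\big[R_T(\hat f_T)-R_T(h_T)\big].
$$

**Relations and complexity.** A representation is a map $g:\mathcal M\to[0,1]^r$, and $\mathcal G$ is a class of such maps. The cube carries the maximum norm.

The fat-shattering dimension $\operatorname{fat}_{\mathcal H}(\gamma)$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $a_1,\dots,a_k$ with the following property: for each $\theta\in\{\pm1\}^k$, some $h\in\mathcal H$ has $\theta_j(h(x_j)-a_j)\ge\gamma$ for all $j$. We assume throughout that the suprema and selections we use are measurable.

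## 3 Learning Heads and Relations Together

**Training stage.** Fix $G\ge1$. Call $(g,h_1,\dots,h_N)\in\mathcal G\times\mathcal H^N$ *consistent* if

$$
\|h_i-h_j\|_\infty\le G\,\|g(m_i)-g(m_j)\|\qquad\text{for all }i,j.\tag{2}
$$

We choose a consistent tuple $(\hat g,\hat h_1,\dots,\hat h_N)$ that minimizes

$$
\hat L(h_1,\dots,h_N)=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}\ell(h_i(x_{ij}),y_{ij}).\tag{3}
$$

Constraint (2) takes the place of the consistency regularizer of D³G. It acts at all distances at once. A head therefore inherits precise information from close domains, and coarse information from distant domains about inputs that its neighbors never saw.

**Test stage.** Let $B\ge0$ and $\delta_T=\min_i\|\hat g(m_i)-\hat g(m_T)\|$. We predict with

$$
\hat f_T=\frac{\sum_i a_{iT}\hat h_i}{\sum_i a_{iT}},\qquad a_{iT}=\mathbf 1\big\{\|\hat g(m_i)-\hat g(m_T)\|\le\max(B,\delta_T)\big\}.\tag{4}
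$$

This is the rule analyzed by Yao et al., except that an empty neighborhood is replaced by the nearest domains.

## 4 Theoretical Analysis

We use four conditions.

1. **Some candidate relation is correct.** There is an unknown $g^*\in\mathcal G$ with $\|h_D-h_{D'}\|_\infty\le G\|g^*(m_D)-g^*(m_{D'})\|$ for all $D,D'\in\mathcal D$.
2. **Head complexity.** For some $d\ge1$ and $q\ge0$, we have $\operatorname{fat}_{\mathcal H}(\gamma)\le d\gamma^{-q}$ for all $\gamma>0$.
3. **Relation complexity.** For each integer $s\ge1$, there is a set $\mathcal G_s$ of at most $e^{ps}$ representations that approximates every $g\in\mathcal G$ uniformly within $2^{-s}$.
4. **Shift dimension.** Fix $\lambda\ge3$. Call a finite set of domains *shattered* if there is $t>0$ such that, for every subset $S$, some $h\in\mathcal H$ has $\Delta_D(h)\le t$ on $S$ and $\Delta_D(h)>\lambda t$ on the rest of the set. Every shattered set has at most $\kappa$ elements, where $1\le\kappa\le\infty$.

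Condition 1 is the smoothness assumption of Yao et al., but the representation is now unknown and may have any distribution. Condition 2 replaces their assumption that the heads are well learned. It holds with $q=0$ for classes of pseudo-dimension $d$, and $d$ then plays the role of $C(\mathcal H)$.

In Condition 3, a known representation has $p=0$ and a finite class has $p=\log|\mathcal G|$. A network that is $L$-Lipschitz in $W$ weights from $[-1,1]$, with $L\ge1$, has $p=W\log(4L)$.

Condition 4 is no restriction, since $\kappa=\infty$ is allowed. It is a multiplicative version of the domain shattering dimension of Dwork, Hu and Shao (2025). Section 5.1 gives cases with $\kappa=1$.

Put $\nu=r+q$ and define

$$
\psi_a(u)=\begin{cases}u^{1/a},&a>1,\\ u\log^3(e+1/u),&a=1,\end{cases}\qquad
\chi_a(u)=\begin{cases}u^{1/a},&a>2,\\ \sqrt u\,\log(e+1/u),&a=2,\\ \sqrt u,&a<2.\end{cases}
$$

Our rate is

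$$
\mathcal R=\min\Big\{\psi_r\Big(\frac\kappa N\Big),\psi_\nu\Big(\frac dN\Big)\Big\}+\chi_\nu\Big(\frac d{nN}\Big)+\frac pN+\sqrt{\frac p{nN}}.
$$

For $q=0$ and $r\ge3$, this is the expression in the abstract. Constants in $\lesssim$ depend only on $r,q,G,\lambda$.

We allow for misspecification and inexact optimization through

$$
\eta=\mathbb E\,\Delta_T(h_T),\qquad \xi=\mathbb E\big(\hat L(\hat h_1,\dots,\hat h_N)-\hat L(h_{D_1},\dots,h_{D_N})\big)_+ .
$$

A minimizer of (3) has $\xi=0$. We have $\eta=0$ when each true head minimizes the risk in its domain. This holds, for example, under symmetric additive noise with the absolute or Huber loss.

**Theorem 4.1.** *Assume Conditions 1–4. For any consistent tuple chosen independently of $T$, and any $B\ge0$, the predictor (4) satisfies*

$$
\mathcal E\lesssim B+\eta+\xi+\mathcal R.\tag{5}
$$

*Whatever the value of $\eta$, it also satisfies*

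$$
\mathcal E\lesssim B+\xi+\chi_\nu(d/N)+\sqrt{p/N}.\tag{6}
$$

No term grows as $B$ decreases, so one can take $B=0$. The procedure does not use the values of $d,q,p$ or $\kappa$. Appendix A.1 contains the proof. The next result shows that every term of $\mathcal R$ is needed.

**Theorem 4.2.** *Let $N,n,d,\kappa\ge1$ and $p\ge0$ be integers, and let all $n_i=n$. There are classes $\mathcal H,\mathcal G$ and a finite family of problems satisfying Conditions 1–4, with the absolute loss and $\eta=0$, such that every learner has*

$$
\mathcal E\gtrsim\min\{1,\underline{\mathcal R}\}
$$

*on one of them. Here $\underline{\mathcal R}$ is $\mathcal R$ with the logarithmic factors deleted. In particular, $\underline{\mathcal R}=\mathcal R$ when $r\ge2$ and $r+q>2$.*

The proof is in Appendix A.2. For $q=0$, $r\ge3$ and $\eta=0$, the two theorems show that a small excess risk $\varepsilon$ can be guaranteed if and only if, up to constants,

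$$
N\gtrsim\frac{\min\{\kappa,d\}}{\varepsilon^r}+\frac p\varepsilon\qquad\text{and}\qquad nN\gtrsim\frac d{\varepsilon^r}+\frac p{\varepsilon^2}.
$$

In particular, learning the relations does not change the rate when $p\le\min\{N^{1-1/r},\,nN^{1-2/r}\}$.

**Comparison with (1).** Take $p=q=0$, $\kappa=1$ and $r\ge3$. Our rate is $N^{-1/r}+(d/nN)^{1/r}$, whereas the best value of (1) is $(d/nN)^{1/(r+2)}$. Our second term is polynomially smaller than this value.

Our first term is missing from (1). With $B=n^{-1/(r+2)}$, expression (1) tends to zero as $n\to\infty$ for fixed $N$. However, the first construction in Appendix A.2, with $d=\kappa=1$, has uniform representations, exactly learnable heads, and excess risk $\gtrsim N^{-1/r}$. The proof of (1) drops the contribution of empty neighborhoods when it combines its terms. It also treats the errors of different heads as uncorrelated.

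Yao et al. do not require the true head to minimize the loss. Bound (6) covers that case. The following corrected form of (1) covers it too, for all Lipschitz losses at once.

**Corollary 4.3.** *Let $y=h_D(x)+\zeta$. Given the domains and inputs, suppose the noise variables are independent, centered and $\sigma$-sub-Gaussian. Assume Conditions 1–4, with $\mathbb E_{P_D}|h-h_D|$ in place of $\Delta_D(h)$ in Condition 4. For $B\in(0,1]$, least squares over a $B$-net of the consistent tuples, followed by (4), gives*

$$
\mathbb E\,\mathbb E_{x\sim P_T}|\hat f_T(x)-h_T(x)|\lesssim B+\sigma\sqrt{\frac{d/n}{NB^{\nu}}}+\sigma\log\frac eB\sqrt{\frac p{nN}}+\mathcal R .
$$

*The same bound holds for $\mathcal E$ under every 1-Lipschitz loss.*

Appendix A.3 specifies the net and gives the proof.

## 5 Illustrative Examples

### 5.1 Domains with Comparable Inputs

The shift dimension is small when there are few kinds of input distribution, however much the true heads vary.

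**Proposition 5.1.** *Suppose $\Delta_D(h)=\mathbb E_{P_D}\phi(|h(x)-h_D(x)|)$, where $\phi\ge0$ is nondecreasing and $\phi(a+b+c)\le\beta(\phi(a)+\phi(b)+\phi(c))$. Suppose the domains fall into $k$ groups, and within each group the input distributions have density ratios at most $\rho\ge1$. Then Condition 4 holds with $\kappa=k$ whenever $\lambda\ge3\beta\rho$.*

For the absolute loss, one can take $\beta=1$ without noise, and $\beta=9$ with Gaussian noise of any fixed variance. See Appendix A.4.

### 5.2 Comparison with Separate Training and Local Pooling

Two simpler strategies are to train each head on its own domain, or to pool the examples of nearby domains. Both fall short under input shift, even with two possible inputs.

**Proposition 5.2.** *Let $\mathcal X=\{1,2\}$ and $\mathcal H=[-1,1]^2$. Consider noiseless problems with the absolute loss, a known uniformly distributed representation, $n_i=n$ and $\kappa=2$.*

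*(a) Suppose each head is chosen from $\mathcal H$ using only its own domain. Suppose the heads are combined with nonnegative weights that depend only on metadata and sum to at most one. Then $\mathcal E\ge1/2$ on some problem.*

*(b) Suppose a single head is fitted by least squares to the domains within distance $B$ of the test domain, with prediction zero if there are none. Then for every $B>0$, some problem has $\mathcal E\gtrsim N^{-1/(r+1)}$.*

Both bounds hold for every $n$, and both are proved in Appendix A.5. On the same problems, Theorem 4.1 gives $\mathcal E\lesssim N^{-1/r}$ for $r\ge3$.

## 6 Related Work

**Domain generalization with metadata.** Our model and test rule come from Yao et al. (2024). Zhu et al. (2025) compare Bayes risks with and without metadata. Chen and Mukherjee (2026) obtain minimax estimation rates for generalized linear heads that vary smoothly with an observed scalar index, using local polynomial pooling and fine-tuning. Their rate already has a term that more examples per domain cannot remove. Our results concern excess risk, general head classes, a learned index and arbitrary input distributions.

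**The number of training domains.** Splitting the error into a domain term and an example term goes back to Baxter (2000). Dwork, Hu and Shao (2025) characterize, up to logarithms, how many domains are needed to find one hypothesis that meets a fixed error threshold. They combine symmetrization with the disambiguation theorem of Alon et al. (2021), and they bound their dimension in terms of the VC dimension. Lemmas A.3 and A.4 adapt these ideas. We keep a ratio inside the logarithm and sum over all thresholds, which removes the logarithms from the final rate.

**Lipschitz learning and entropy.** The exponent $1/r$ is classical for scalar Lipschitz classes with independent examples (von Luxburg and Bousquet, 2004). Gottlieb, Kontorovich and Krauthgamer (2017) fit values under pairwise Lipschitz constraints and then extend them. Lemma A.2 uses the successive refinement idea of Kolmogorov and Tikhomirov (1959). It is closely related to the logarithm-free entropy bounds of Rudelson and Vershynin (2006). Our lower bounds use Assouad's method (see Tsybakov, 2009).

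## 7 Conclusion

We determined the minimax excess risk of domain generalization with learned relations, up to constants for $r\ge3$ and up to logarithms otherwise. Joint training under pairwise constraints removes the bandwidth trade-off. Input shift and unknown relations have separate costs, and the lower bound shows that both are unavoidable.

## A Detailed Proofs

### A.1 Proof of Theorem 4.1

We first extend the trained heads to a map $\mathcal M\to\mathcal H$ that lies in a small class fixed in advance. We then bound the complexity of this class at the level of examples and at the level of domains.

Write $\mathcal N(\mathcal U,Q,t)$ for the number of $L_2(Q)$ balls of radius $t$ needed to cover $\mathcal U$. We use two known results.

**Fact 1** (Mendelson and Vershynin, 2003, Theorem 1). There are absolute constants $K,c>0$ such that, for every class $\mathcal U$ bounded by 1, every probability $Q$ and $0<t<1$,

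$$
\log\mathcal N(\mathcal U,Q,t)\le K\operatorname{fat}_{\mathcal U}(ct)\log(2/t).
$$

**Fact 2** (symmetrization and Dudley's truncated entropy integral). Let $V_j$ be independent, and let the weights $\alpha_j\in[0,1/M]$ sum to one. Put $Q=\sum_j\alpha_j\delta_{V_j}$. If $\mathcal U$ is bounded by 1 and $\log\mathcal N(\mathcal U,Q,t)\le H(t)$ always holds, then

$$
\mathbb E\sup_{u\in\mathcal U}\sum_j\alpha_j\big(\mathbb Eu(V_j)-u(V_j)\big)\lesssim\inf_{0\le\tau\le1}\Big\{\tau+M^{-1/2}\int_\tau^1\sqrt{H(t)}\,dt\Big\}.
$$

The usual proof applies with weights: a symmetrized increment is at most $\|u-u'\|_{L_2(Q)}$, and it is sub-Gaussian with parameter $\|u-u'\|_{L_2(Q)}/\sqrt M$.

**Codes.** For $s\ge1$, partition $[0,1]^r$ into $2^{sr}$ *level-$s$ cubes* of side $2^{-s}$. A *code* is a sequence $(g_s,U_s)_{s\ge1}$, where $g_s\in\mathcal G_s$ and $U_s$ is a union of level-$s$ cubes. It defines

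$$
A_0=\mathcal M,\qquad A_s=\{m\in A_{s-1}:g_s(m)\in U_s\},\qquad s(m)=\sup\{s:m\in A_s\}.
$$

Let $\Pi_J$ be the partition of $\mathcal M$ that classifies $m$ by the value $s=\min\{J,s(m)\}$ and, if $s\ge1$, by the level-$s$ cube containing $g_s(m)$. Both $A_J$ and $\Pi_J$ depend only on the first $J$ entries of the code. If $\Omega_J$ is the set of these prefixes, then

$$
|\Pi_J|\le2^{Jr+1},\qquad \log|\Omega_J|\le pJ^2+2^{Jr+1}.\tag{7}
$$

Put $w_s=6G2^{-s}$. For $\omega\in\Omega_J$, let $\mathcal F_\omega$ consist of the maps $F:\mathcal M\to\mathcal H$ with the following property. For each $0\le s\le J$, there is $F_s:\mathcal M\to\mathcal H$, constant on the cells of $\Pi_s$, with $\sup_m\|F(m)-F_s(m)\|_\infty\le w_s$. Define

$$
\mathcal F=\bigcap_{J\ge1}\ \bigcup_{\omega\in\Omega_J}\mathcal F_\omega .
$$

These classes do not depend on the data. We also regard their elements as functions of $(m,x)$.

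**Lemma A.1 (extension).** *For every consistent tuple $(g,h_1,\dots,h_N)$, there are a code and a map $F\in\mathcal F$ such that $F(m_i)=h_i$ and $s(m_i)=\infty$ for all $i$. Moreover, the predictor (4) built from the tuple satisfies*

$$
\|\hat f_T-F(m_T)\|_\infty\le GB+\sum_{J\ge1}w_J\mathbf 1\{m_T\notin A_J\}.\tag{8}
$$

*Proof.* Choose $g_s\in\mathcal G_s$ within $2^{-s}$ of $g$. Let $U_s$ be the union of the level-$s$ cubes that contain some $g_s(m_i)$. Then $s(m_i)=\infty$.

For $s\ge1$ and $m\in A_s$, let $i_s(m)$ be the least $i$ for which $g_s(m_i)$ and $g_s(m)$ share a level-$s$ cube. Set $i_0(m)=1$. The triangle inequality gives

$$
\|g(m)-g(m_{i_s(m)})\|\le3\cdot2^{-s}.\tag{9}
$$

Define $F_J(m)=h_{i_s(m)}$ with $s=\min\{J,s(m)\}$. This map is constant on the cells of $\Pi_J$. By (2) and (9), $\|F_J(m)-F_{J'}(m)\|_\infty\le w_J$ for $J'\ge J$.

For each $m$, the sequence $F_J(m)$ is eventually constant. This is clear if $s(m)<\infty$. Otherwise, since there are finitely many training domains, (9) forces $g(m_{i_s(m)})=g(m)$ for large $s$, and (2) makes the corresponding heads equal. Let $F(m)$ be the limit. Then $F\in\mathcal F$ and $F(m_i)=h_i$.

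Finally, put $b=3\cdot2^{-s(m_T)}$. The head $F(m_T)$ belongs to a training domain whose representation is within $b$ of $g(m_T)$. Hence $\delta_T\le b$, and every head used in (4) is within $G(B+2b)$ of $F(m_T)$. Since $2Gb=\sum_{J>s(m_T)}w_J$, this proves (8). ∎

**Lemma A.2 (entropy).** *For every probability $Q$ on $\mathcal M\times\mathcal X$ and every $\omega\in\Omega_J$,*

$$
\log\mathcal N(\mathcal F_\omega,Q,3w_J)\lesssim d\,2^{J\nu}.
$$

*Consequently, $\log\mathcal N(\mathcal F,Q,t)\lesssim dt^{-\nu}+p\log^2(e/t)$ for $0<t\le1$.*

*Proof.* Let $F\in\mathcal F_\omega$ have approximations $F_0,\dots,F_J$. Set $F_{-1}=\tilde F_{-1}=0$, so that $|F_s-F_{s-1}|\le3w_s$ for $0\le s\le J$. Put $\varepsilon_s=w_J/(J-s+1)^2$, and let $\operatorname{clip}_s$ truncate to $[-3w_s,3w_s]$. We construct $\tilde F_0,\dots,\tilde F_J$ in turn.

Given $\tilde F_{s-1}$, consider the class

$$
\mathcal U=\{\operatorname{clip}_s(F'-\tilde F_{s-1}) : F':\mathcal M\to\mathcal H\text{ is constant on the cells of }\Pi_s\}.
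$$

Neither clipping nor subtracting a fixed function increases the fat-shattering dimension. A $\gamma$-shattered set therefore has at most $\operatorname{fat}_{\mathcal H}(\gamma)$ points in each cell, so $\operatorname{fat}_{\mathcal U}(\gamma)\le2^{sr+1}d\gamma^{-q}$. Apply Fact 1 to $\mathcal U/(3w_s)$ and write $l=J-s$. We obtain an $\varepsilon_s$-cover of $\mathcal U$ whose log-size is

$$
\lesssim2^{sr}d\,\varepsilon_s^{-q}\log(6w_s/\varepsilon_s)\lesssim d\,2^{J\nu}\,2^{-lr}(l+1)^{2q+1}.\tag{10}
$$

Choose $u$ in this cover within $\varepsilon_s$ of $\operatorname{clip}_s(F_s-\tilde F_{s-1})$, and set $\tilde F_s=\tilde F_{s-1}+u$. The pointwise error due to clipping is

$$
(|F_s-\tilde F_{s-1}|-3w_s)_+\le|F_{s-1}-\tilde F_{s-1}|.
$$

Thus $\|F_s-\tilde F_s\|_{L_2(Q)}\le\|F_{s-1}-\tilde F_{s-1}\|_{L_2(Q)}+\varepsilon_s$. It follows that

$$
\|F-\tilde F_J\|_{L_2(Q)}\le w_J+\sum_s\varepsilon_s\le3w_J .
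$$

The logarithm of the number of possible $\tilde F_J$ is at most the sum of (10) over $l$, which is $\lesssim d2^{J\nu}$. For the second claim, take the least $J$ with $3w_J\le t$, take the union of the covers over $\Omega_J$, and use (7). ∎

A *partial concept* takes values in $\{0,1,*\}$. The VC dimension of a class of partial concepts is the largest size of a set on which all $0/1$ patterns occur. Put $\Lambda=2\lambda+25$ and

$$
c_{F,J}(D)=\begin{cases}0,&\Delta_D(F(m_D))\le w_J,\\ 1,&\Delta_D(F(m_D))>\Lambda w_J,\\ *,&\text{otherwise.}\end{cases}
$$

**Lemma A.3 (domain-level dimension).** *For $\omega\in\Omega_J$, the class $\{c_{F,J}:F\in\mathcal F_\omega\}$ has VC dimension $\lesssim\min\{\kappa2^{Jr},\,d2^{J\nu}\}$.*

*Proof.* Suppose all patterns occur on $k$ domains. Replacing $F$ by $F_J$ changes $\Delta_D$ by at most $w_J$. The values labeled 0 are then at most $2w_J$, and those labeled 1 exceed $2\lambda w_J$. Since $F_J$ is constant on each cell of $\Pi_J$, the domains in one cell are shattered in the sense of Condition 4, with $t=2w_J$. Hence $k\le\kappa2^{Jr+1}$.

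For the other bound, let $Q$ be the law of $(m_D,x)$ when $D$ is uniform on the $k$ domains and $x$ is drawn from $P_D$. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ patterns at pairwise Hamming distance at least $k/4$. If $F$ and $F'$ realize two of them, their risks differ by more than $24w_J$ on at least a quarter of the domains. The loss is 1-Lipschitz, so

$$
\|F-F'\|_{L_2(Q)}\ge\|F-F'\|_{L_1(Q)}>6w_J .
$$

No ball of radius $3w_J$ contains both maps. Lemma A.2 now gives $k/8\lesssim d2^{J\nu}$. ∎

**Lemma A.4 (transfer to a new domain).** *Let $\mathcal C$ be a union of $M$ classes of partial concepts on $\mathcal D$, each of VC dimension at most $v$, where $v\ge1$. Then*

$$
\mathbb E\sup_{c\in\mathcal C}\Big[\mu(c=1)-\frac2N\sum_i\mathbf 1\{c(D_i)\ne0\}\Big]\lesssim\frac{\log M+v\log^2(e+N/v)}N .
$$

*Proof.* Fix a list of $k=2N$ domains and one of the $M$ classes. We first replace the stars by binary labels, using the halving argument of Alon et al. (2021).

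For a subclass $\mathcal C'$, let $\operatorname{sh}(\mathcal C')$ count the sets of positions on which all patterns occur. The empty set counts when $\mathcal C'$ is nonempty. Let $\mathcal C'_{j,b}$ be the concepts in $\mathcal C'$ with label $b$ at position $j$. Then

$$
\operatorname{sh}(\mathcal C'_{j,0})+\operatorname{sh}(\mathcal C'_{j,1})\le\operatorname{sh}(\mathcal C').
$$

Indeed, no set counted on the left contains $j$. If $S$ is counted twice on the left, then both $S$ and $S\cup\{j\}$ are counted on the right.

Given $c$, scan the positions in order, starting with $\mathcal C'$ equal to the whole class. At position $j$, let $b$ maximize $\operatorname{sh}(\mathcal C'_{j,b})$, with ties resolved as 0. If $c$ has label $1-b$ there, output $1-b$ and replace $\mathcal C'$ by $\mathcal C'_{j,1-b}$. Otherwise output $b$. The output $\bar c$ is binary and satisfies

$$
\mathbf 1\{c=1\}\le\bar c\le\mathbf 1\{c\ne0\}.
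$$

Each replacement at least halves $\operatorname{sh}(\mathcal C')$, and $c$ always remains in $\mathcal C'$. For every real $u>0$ we have $\sum_{i\le u}\binom ki\le(e+ek/u)^u$. Hence there are at most $u=v\log_2(e+ek/v)$ replacements. Their positions determine the output. Since $u\ge v$, the logarithm of the number of outputs is at most $u\log(e+ek/v)$. All $M$ classes together therefore produce a set $\mathcal B$ of binary vectors with

$$
\log|\mathcal B|\lesssim\log M+v\log^2(e+N/v).
$$

Now draw an independent sample $D_1',\dots,D_N'$. By Jensen's inequality, the expectation in the lemma is at most

$$
\frac1N\,\mathbb E\sup_{c\in\mathcal C}\sum_i\big[\mathbf 1\{c(D_i')=1\}-2\cdot\mathbf 1\{c(D_i)\ne0\}\big].
$$

Fix the $2N$ domains, construct $\mathcal B$, and swap each pair $(D_i,D_i')$ independently with probability $1/2$. Swapping preserves the joint law. The supremum is at most $\max_{\bar c\in\mathcal B}\sum_iX_i(\bar c)$, where $X_i(\bar c)$ is the label of the primed member of pair $i$ minus twice the label of the other member.

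If the two labels agree, then $X_i\le0$. Otherwise $\mathbb Ee^{X_i/3}=(e^{1/3}+e^{-2/3})/2<1$. By independence and Jensen's inequality, the expected maximum is at most $3\log|\mathcal B|$. ∎

**Completing the proof.** Apply Lemma A.1 to the trained tuple, and let $F$ be its extension. Choose either $v_J=\kappa2^{Jr}$ for all $J$, if $\kappa$ is finite, or $v_J=d2^{J\nu}$ for all $J$. Put

$$
e_J=\min\Big\{1,\frac{v_J}N\log^2\Big(e+\frac N{v_J}\Big)\Big\}+\frac{pJ^2}N .
$$

*Step 1: summing over scales.* For $a\ge1$ and $u>0$, we claim that

$$
\sum_{J\ge1}2^{-J}\min\Big\{1,\ u2^{Ja}\log^2\Big(e+\frac1{u2^{Ja}}\Big)\Big\}\lesssim\psi_a(u).
$$

This is immediate for $u\ge1$. Otherwise let $J_0$ be the least integer with $u2^{J_0a}\ge1$. The terms with $J\ge J_0$ sum to at most $2u^{1/a}$. The term with $J=J_0-l$ is $\lesssim u^{1/a}2^{-l(a-1)}(l+1)^2$. These terms sum to $O(u^{1/a})$ if $a>1$, and to $O(uJ_0^3)$ if $a=1$. This proves the claim. With the better choice of $v_J$, we get

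$$
\Sigma:=\sum_{J\ge1}w_Je_J\lesssim\min\{\psi_r(\kappa/N),\psi_\nu(d/N)\}+p/N.\tag{11}
$$

*Step 2: the test rule.* Each prefix in $\Omega_J$ gives one concept $\mathbf 1\{m_D\notin A_J\}$. The concept of the trained code vanishes on all training domains. Lemma A.4 and (7) therefore give $\mathbb P(m_T\notin A_J)\lesssim e_J$. By (8),

$$
\mathbb E\|\hat f_T-F(m_T)\|_\infty\lesssim B+\Sigma.\tag{12}
$$

*Step 3: from training domains to the test domain.* Lemmas A.3 and A.4, together with (7), give a constant $C$ such that

$$
\mathbb P\big(\Delta_T(F(m_T))>\Lambda w_J\big)\le\frac2N\sum_i\mathbb P\big(\Delta_{D_i}(\hat h_i)>w_J\big)+Ce_J .
$$

For $z\in[0,2]$, summing geometric series gives

$$
z\le\Lambda\sum_{J\ge1}w_J\mathbf 1\{z>\Lambda w_J\},\qquad\sum_{J\ge1}w_J\mathbf 1\{z>w_J\}\le2z .
$$

Multiply the probability bound by $\Lambda w_J$ and sum over $J$ to obtain

$$
\mathbb E\,\Delta_T(F(m_T))\lesssim\mathbb E\frac1N\sum_i\Delta_{D_i}(\hat h_i)+\Sigma.\tag{13}
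$$

*Step 4: from examples to training domains.* Condition on the domains. Apply Fact 2 to the losses of the maps in $\mathcal F$, with weights $1/(Nn_i)$ and $M=nN$. Lemma A.2 bounds the entropy of this loss class, because $\ell$ is 1-Lipschitz. Take $\tau=\min\{1,(d/nN)^{1/\nu}\}$ if $\nu\ge2$, and $\tau=0$ otherwise. Since $\int_0^1\log(e/t)\,dt=2$,

$$
\mathbb E\Big[\frac1N\sum_iR_{D_i}(\hat h_i)-\hat L(\hat h_1,\dots,\hat h_N)\Big]\lesssim\chi_\nu\Big(\frac d{nN}\Big)+\sqrt{\frac p{nN}} .
$$

The empirical loss of the true heads is unbiased for their average risk. Hence

$$
\mathbb E\frac1N\sum_i\big[R_{D_i}(\hat h_i)-R_{D_i}(h_{D_i})\big]\lesssim\xi+\chi_\nu\Big(\frac d{nN}\Big)+\sqrt{\frac p{nN}}.\tag{14}
$$

The first term on the right of (13) equals the left side of (14) plus $\eta$. Moreover,

$$
\mathcal E\le\mathbb E\|\hat f_T-F(m_T)\|_\infty+\mathbb E\,\Delta_T(F(m_T)).
$$

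Together with (11)–(14), this proves (5).

*Step 5: the bound without $\eta$.* Since $\mathcal E\le2$, we may assume $d,p\le N$. Apply Fact 2 to the functions $D\mapsto R_D(F'(m_D))$ for $F'\in\mathcal F$, with $M=N$. By Jensen's inequality, their empirical $L_2$ distances are at most the $L_2(Q)$ distances between the maps, where $Q$ is the law of $(m_D,x)$ for a uniformly chosen training domain. Lemma A.2 gives

$$
\mathbb E\Big[R_T(F(m_T))-\frac1N\sum_iR_{D_i}(\hat h_i)\Big]\lesssim\chi_\nu(d/N)+\sqrt{p/N}.
$$

Add (12), and add (14) with $n$ replaced by 1. We have $\mathbb ER_{D_i}(h_{D_i})=\mathbb ER_T(h_T)$, and $\Sigma\lesssim\chi_\nu(d/N)+\sqrt{p/N}$ by (11). This proves (6). ∎

### A.2 Proof of Theorem 4.2

It suffices to give a family for each term of $\underline{\mathcal R}$, and then to use the family for the largest term. Each family is indexed by a sign vector $\theta$, which we draw uniformly. Each satisfies Condition 1 with $G=1$ and has $\eta=0$. Condition 4 follows from Proposition 5.1 with linear $\phi$ and $\beta=\rho=1$.

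**Bump families.** Let the metadata $z$ be uniform on $[0,1]^r$, and let $\mathcal G$ contain only the identity. Divide the cube into $L^r$ equal subcubes. Let $c(z)$ be the subcube containing $z$, and let $b(z)$ be the distance from $z$ to the boundary of $c(z)$. Then $b(z)$ is independent of $c(z)$ and has mean $1/(2L(r+1))$.

For an integer $k\le dL^q$, take $\mathcal X=\{1,\dots,k\}$ and $\mathcal H=[-1/L,1/L]^k$. This class satisfies Condition 2. Labels are noiseless, with

$$
h_z(x)=\theta_{c(z),x}\,b(z).
$$

These heads are 1-Lipschitz in $z$, because $b(z)+b(z')\le\|z-z'\|$ when $z,z'$ lie in different subcubes.

In both constructions below, the test pair $(c(z),x)$ is uniform on $kL^r$ values. If it does not occur in training, its sign is independent of the data, and every prediction has conditional expected loss at least $b(z)$. Thus $\mathcal E\gtrsim1/L$ whenever at most half of the pairs can occur in training.

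*The domain term.* Take

$$
L=\big\lceil\max\{(2N/\kappa)^{1/r},(4N/d)^{1/\nu}\}\big\rceil,\qquad k=\min\{\kappa,\lfloor dL^q\rfloor\}.
$$

Each domain puts all its input mass on one uniformly chosen point, independent of $z$. There are $k\le\kappa$ input distributions, and at most $N\le kL^r/2$ pairs occur. Therefore

$$
\mathcal E\gtrsim\min\{1,(\kappa/N)^{1/r},(d/N)^{1/\nu}\}.
$$

*The example term for $\nu\ge2$.* Take $L=\lceil(4nN/d)^{1/\nu}\rceil$ and $k=\lfloor dL^q\rfloor$. Give every domain uniform inputs. At most $nN\le kL^r/2$ pairs occur, so $\mathcal E\gtrsim\min\{1,(d/nN)^{1/\nu}\}$.

**Coin families.** Each example carries an index $j$ that is uniform on $\{1,\dots,k\}$. Its label is $\theta_j/2$ with probability $(1+\gamma)/2$, and $-\theta_j/2$ otherwise. Clipping a prediction to $[-1/2,1/2]$ cannot increase its loss. A prediction $u$ in this interval has excess risk $\gamma|u-\theta_j/2|$.

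Set $\gamma=\frac13\min\{1,\sqrt{k/(nN)}\}$. Each index appears $nN/k$ times in expectation, whether indices are drawn per example or per domain. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is therefore

$$
\frac{nN}k\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3nN\gamma^2}k\le\frac13 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|u-\frac12|+|u+\frac12|\ge1$, every estimator has $\mathbb E|\hat u_j-\theta_j/2|\ge1/4$. Hence $\mathcal E\ge\gamma/4$.

*The example term for $\nu<2$.* Let $j$ be the input, and take $k=d$ and $\mathcal H=[-\frac12,\frac12]^d$. Let all domains be identical, with a known constant representation. This gives $\mathcal E\gtrsim\min\{1,\sqrt{d/(nN)}\}$.

*The relation terms.* Suppose $p\ge1$. Let $j$ be the metadata and take $k=p$. There is one possible input, and $\mathcal H=[-\frac12,\frac12]$. Let $\mathcal G$ consist of the $2^p$ maps

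$$
g_\theta(j)=\big((1+\theta_j)/2,0,\dots,0\big).
$$

Conditions 1–4 hold with true heads $\theta_j/2$. This gives $\mathcal E\gtrsim\min\{1,\sqrt{p/(nN)}\}$.

Finally, modify this last family by taking $\gamma=1$. Give each $j\in\{1,\dots,p\}$ probability $\alpha=\min\{1/p,1/(2N)\}$. Put the remaining mass on an extra index with a fixed sign. With probability at least $p\alpha/2$, the test index has an unknown sign and is absent from training. The conditional expected loss is then at least $1/2$. Thus $\mathcal E\gtrsim\min\{1,p/N\}$. ∎

### A.3 Proof of Corollary 4.3

Condition on the domains and inputs. Identify a tuple with its array of values $h_i(x_{ij})$. Use the inner product with weights $1/(Nn_i)$, and write $\|\cdot\|_Q$ for its norm.

Let $\mathcal S$ be a maximal set of consistent tuples at pairwise distance greater than $B$, chosen without looking at the labels. By Lemmas A.1 and A.2,

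$$
\log|\mathcal S|\lesssim dB^{-\nu}+p\log^2(e/B).
$$

The true tuple $h^*$ is consistent, so some $h^0\in\mathcal S$ lies within $B$ of it. Define

$$
W=\max_{h\in\mathcal S}\frac{\langle\zeta,h-h^0\rangle}{\|h-h^0\|_Q},
$$

with $0/0=0$. Each ratio is sub-Gaussian with parameter $\sigma/\sqrt{nN}$. Hence $\mathbb EW\le\sigma\sqrt{2\log|\mathcal S|/(nN)}$.

Let $\hat h$ minimize $\|y-h\|_Q^2$ over $\mathcal S$, and put $E=\|\hat h-h^*\|_Q$. Comparing $\hat h$ with $h^0$ gives $E^2\le B^2+2W(E+B)$. Therefore $E\le B+2W$.

Now apply (5) to the problem with noiseless labels $h_D(x)$ and the absolute loss. The tuple $\hat h$ is consistent and independent of $T$. In this problem $\eta=0$, and $\xi\le\mathbb E[E]$ by the Cauchy–Schwarz inequality. This proves the first claim. The second follows from the Lipschitz property of the loss. ∎

### A.4 Proof of Proposition 5.1

Suppose a shattered set contains two domains $D,D'$ from the same group. Then some $h$ has $\Delta_D(h)\le t$ and $\Delta_{D'}(h)\le t$, and some $h'$ has $\Delta_D(h')\le t$ and $\Delta_{D'}(h')>\lambda t$. Pointwise,

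$$
|h'-h_{D'}|\le|h'-h_D|+|h-h_D|+|h-h_{D'}|.
$$

Apply $\phi$ and integrate under $P_{D'}$. This gives $\Delta_{D'}(h')\le\beta(2\rho+1)t\le\lambda t$, a contradiction. A shattered set therefore has at most one domain from each group.

For the absolute loss with Gaussian noise $\zeta$, we have $\phi(u)=\int_0^u\mathbb P(|\zeta|\le v)\,dv$. The integrand is concave and nonnegative, so $\phi(3u)\le9\phi(u)$. Hence $\phi(a+b+c)\le9\phi(\max\{a,b,c\})$, and $\beta=9$ is valid. ∎

### A.5 Proof of Proposition 5.2

In each problem below, every domain puts all its input mass on one point, chosen independently of its metadata. Proposition 5.1 then gives Condition 4 with $\kappa=2$.

(a) Let all domains share a uniformly random head $\theta\in\{\pm1\}^2$, and let each choose its input uniformly. Write $j$ for the test input. With probability $1/2$, domain $i$ sees the other input, in which case $\hat h_i$ is independent of $\theta_j$. Thus $\mathbb E[\theta_j\hat h_i(j)\mid\text{metadata}]\le1/2$. It follows that

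$$
\mathcal E\ge1-\mathbb E[\theta_j\hat f_T(j)]\ge1/2 .
$$

(b) We may assume $B\le1$, since a larger bandwidth selects the same domains. We use two problems.

In the first, the shared head is $\theta$ as above, and a domain has input 2 with probability $\alpha=\min\{1,1/(2N(2B)^r)\}$. With probability at least $1/2$, no training domain within distance $B$ of the test domain has input 2. Hence $\mathcal E\ge\alpha/2$.

In the second, all inputs equal 1. The head at $z$ is the constant function $\sin(\omega z_1)/\omega$, where $\omega=2\pi\lceil1/B\rceil$. Least squares returns the average of these values over the training domains in the window. The window is a box whose first side has length at least $B$. Given the test metadata, the mean prediction therefore has absolute value at most $2/(\omega^2B)\le1/(\pi\omega)$. The true head has mean absolute value $2/(\pi\omega)$. By Jensen's inequality, $\mathcal E\ge1/(\pi\omega)\gtrsim B$.

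Finally, $\max\{B,\alpha\}\gtrsim N^{-1/(r+1)}$. ∎

## B Limitations

The upper and lower bounds can differ by logarithmic factors when $r=1$ or $r+q=2$. The lower bound is a worst case over classes and noise distributions, so particular problems may allow faster rates.

The guarantees average over a test domain drawn from the same law as the training domains. They require a known bound $G$ and a fixed feature extractor.

For fixed $g$, the training problem is convex when the loss and $\mathcal H$ are convex. Optimization over $g$ is generally not convex. We make no claim about running time and report no experiments.
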